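\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks

\begin{document}

\title{When LaSalle Implies Linear Convergence: An Exact Stability Test for Polyhedral Primal-Dual Algorithms and Robust Wardrop Equilibrium Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when an invariance argument for projected primal-dual dynamics carries over to the distributed fixed-step algorithm. We consider solvable variational inequalities over polyhedra whose map is locally Lipschitz, strongly monotone in some directions, and skew-affine in the others. This class contains every solvable affine monotone problem over a polyhedron. We prove a dichotomy, decided by one rank test. If the test holds, the dynamics converge exponentially and the explicit iteration converges linearly for small step-sizes, both semi-globally, and the iteration tolerates dynamic tracking errors. If it fails, the dynamics have periodic orbits and some equilibrium of the iteration is unstable for every step-size. Neither uniqueness, strict complementarity nor a constraint qualification is assumed. For rational affine data the test runs in polynomial time. We apply the result to a recent algorithm for robust generalized Wardrop equilibria. That algorithm can fail to converge for every step-size, contrary to its stated guarantee. For smooth strongly convex local costs and polytopic strategy sets, we characterize when it is stable and show that one additional local term always gives semi-global linear convergence.
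\end{abstract}

\section{Introduction}

Networks of self-interested agents that share a resource are commonly steered to equilibrium by projected primal-dual methods, which go back to Arrow, Hurwicz and Uzawa~\cite{ahu}. Their analysis usually proceeds in continuous time. The squared distance to an equilibrium is nonincreasing, and LaSalle's invariance principle then gives convergence~\cite{cmc,haus}. This argument provides no rate. It also does not cover the algorithm that the agents run, which takes finite steps and replaces global quantities by local estimates.

The gap matters in aggregative congestion games~\cite{pacc}, where player $i$ pays
\[
J_i(x_i,\sigma(x))=p_i(x_i)+q(\sigma(x))^\top x_i
\]
and $\sigma(x)$ is the average strategy. Peng, Chen, Belgioioso and Johansson~\cite{peng} study such games with an uncertain coupling constraint. They dualize the uncertainty and seek a robust generalized Wardrop equilibrium (RGWE) by a fixed-step primal-dual iteration with dynamic tracking. The new variables enter linearly, so strong monotonicity is lost. The analysis in~\cite{peng} therefore combines singular perturbations with the invariance principle, and it regards the loss of a linear rate as the price of dispensing with rank conditions. It also treats the terms of second order in the step-size as dominated by the first-order decrease. That decrease is only semidefinite, and so it need not dominate them. This leaves a basic question. \emph{When does convergence of the continuous-time dynamics imply convergence of the distributed fixed-step algorithm, and at what rate?}

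Earlier work addresses parts of this question along three lines. The first describes limit behavior in continuous time. Holding and Lestas~\cite{hl} show that the limiting trajectories of projected saddle dynamics solve linear equations on a face of the domain, and Hauswirth \emph{et al.}~\cite{haus} study zero-dissipation trajectories and their removal by augmentation. The second gives sufficient conditions for a rate. Exponential convergence of augmented dynamics is known under rank or linear independence conditions~\cite{quli,tql,ln}, and for proximal augmented Lagrangians with polyhedral terms~\cite{opj}. For games, Carnevale \emph{et al.}~\cite{carn} obtain a linear rate under a rank condition. Li \emph{et al.}~\cite{lpal} prove fixed-step convergence of a primal-dual algorithm, globally for affine coupling constraints and semi-globally for nonlinear ones. The third line concerns the explicit iteration itself. It can diverge on linear programs~\cite{hxy}. Without constraints, its local behavior is read off the Jacobian, as in the partial curvature condition of Wang and Chizat~\cite{wc}. Extragradient steps~\cite{tseng} and restarted methods~\cite{ahll} give linear rates on polyhedral problems, but they are different algorithms. We know of no earlier necessary and sufficient condition for the explicit iteration that allows constraints, degenerate multipliers and a continuum of equilibria.

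The contributions of this paper are the following.
\begin{enumerate}
\item For polyhedral problems that are strongly monotone in some directions and skew-affine in the others (Assumption~\ref{as:vi}), we answer the question (Theorem~\ref{th:main}). Mere convergence of the dynamics is equivalent to a rank test. It is also equivalent to semi-global linear convergence of the small-step iteration under all errors with fading memory. The test takes polynomial time for rational affine data (Corollary~\ref{co:poly}). Polyhedrality cannot be dropped, and the step-size cannot be made independent of the initial state (Proposition~\ref{pr:sharp}).
\item For robust games with polytopic strategy sets and smooth strongly convex local costs (Assumption~\ref{as:game}), we decide when the algorithm of~\cite{peng} is stable. Whenever it is, the rate is linear. One additional local term makes it stable on every such game (Theorem~\ref{th:game}).
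\item We give a game on which the original algorithm fails for every step-size, so that \cite[Th.~2]{peng} does not hold as stated (Theorem~\ref{th:counter}). For electric vehicle (EV) charging with box uncertainty, a binding grid limit and slack energy requirements, the test reduces to counting saturated time slots (Theorem~\ref{th:ev}).
\end{enumerate}

Section~\ref{s:pre} collects background material and Section~\ref{s:prob} states the problem. Section~\ref{s:main} contains the main results, Section~\ref{s:ev} treats EV charging, and Section~\ref{s:con} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{s:pre}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\col(\cdot)$ for vertical stacking, $\mathbf 1$ for the vector of ones, and $\jj$ for the imaginary unit. For an index set $I$, the symbols $G_I$ and $\eta_I$ denote the corresponding rows of a matrix $G$ and entries of a vector $\eta$. The complement of $I$ is $I^c$.

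\subsection{Convex Analysis}

For a closed convex set $\Z$, let $\Pi_\Z$ be the projection and $\mathcal N_\Z(z)$ the normal cone. The problem $\mathrm{VI}(\Z,T)$ asks for $z\in\Z$ with $-T(z)\in\mathcal N_\Z(z)$. If $T$ is continuous and monotone on $\Z$, the projected dynamics
\begin{equation}\label{eq:flow}
\dot z\in -T(z)-\mathcal N_\Z(z),\qquad z(0)\in\Z,
\end{equation}
have a unique absolutely continuous solution on $[0,\infty)$~\cite{brezis}. For a polyhedron
\begin{equation}\label{eq:Z}
\Z=\{z\in\R^{n_z}\mid s(z):=h+Gz\ge0\},
\end{equation}
we have $\mathcal N_\Z(z)=\{-G^\top\eta\mid\eta\ge0,\ \eta^\top s(z)=0\}$.

We use Hoffman's bound~\cite{hoff} in the following form. If a finite system of linear equations and inequalities is solvable, then the distance from any point to its solution set is at most a constant times the norm of the violations at that point.

\subsection{Graph Theory}

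The players communicate over a connected undirected graph with a symmetric doubly stochastic weight matrix $W$. The Laplacian $L=I-W$ is positive semidefinite, with kernel spanned by $\mathbf 1$. We set $\theta_W=\|W-\frac1N\mathbf 1\mathbf 1^\top\|$. One has $\theta_W<1$ if, for example, $W$ has a positive diagonal.

\section{Problem Formulation}\label{s:prob}

We first recall the game of~\cite{peng}. Player $i\in\{1,\dots,N\}$ chooses $x_i\in\X_i\subset\R^n$ at cost $J_i$, where $\sigma(x)=\frac1N\sum_ix_i$. The constraint $\sum_i\rho_i^\top x_i\le b$ must hold for all $\rho_i\in P_i=\{\rho\mid D_i\rho\le d_i\}$, where $D_i\in\R^{m\times n}$. Let $\mathcal C$ be the set of profiles in $\X=\prod_i\X_i$ with this property. By linear programming duality, as in \cite[Th.~1]{peng}, a profile $x\in\X$ lies in $\mathcal C$ if and only if there are $\gamma_i\in\R^m_+$ with
\begin{equation}\label{eq:lift}
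D_i^\top\gamma_i=x_i\quad\forall i,\qquad \sum\nolimits_i d_i^\top\gamma_i\le b .
\end{equation}
Let $F_i(x)=\nabla p_i(x_i)+q(\sigma(x))$. A solution of $\mathrm{VI}(\mathcal C,F)$ is an RGWE, called variational~\cite{pacc,peng}.

\begin{assumption}\label{as:game}
\begin{enumerate}
\item Each $\X_i$ is a polytope, each $P_i$ is nonempty, and $\mathcal C$ is nonempty.
\item Each $p_i$ is strongly convex with Lipschitz gradient. The map $q$ is monotone and $L_q$-Lipschitz on $\R^n$.
\item The weight matrix satisfies $\theta_W<1$.
\end{enumerate}
\end{assumption}

Then $F$ is strongly monotone, and the variational RGWE $x^\star$ exists and is unique. Write $b=\sum_ib_i$, and fix a step-size $\delta>0$ and a gain $\beta\ge0$. With $\tilde\lambda_i^k=\lambda_i^k+\beta(D_i^\top\gamma_i^k-x_i^k)$, consider the algorithm
\begin{equation}\label{eq:alg}
\begin{aligned}
x_i^{k+1}&=\Pi_{\X_i}\big[x_i^k-\delta(\nabla p_i(x_i^k)+q(\hat\sigma_i^k)-\tilde\lambda_i^k)\big],\\
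\gamma_i^{k+1}&=\Pi_{\R^m_+}\big[\gamma_i^k-\delta(d_i\mu_i^k+D_i\tilde\lambda_i^k)\big],\\
\nu_i^{k+1}&=\nu_i^k+\delta(L\mu^k)_i,\\
\mu_i^{k+1}&=\Pi_{\R_+}\big[\mu_i^k+\delta(d_i^\top\gamma_i^k-b_i-(L\mu^k+L\nu^k)_i)\big],\\
\lambda_i^{k+1}&=\lambda_i^k+\delta(D_i^\top\gamma_i^k-x_i^k),\\
\hat\sigma_i^{k+1}&=\sum\nolimits_l w_{il}\hat\sigma_l^k+x_i^{k+1}-x_i^k .
\end{aligned}
\end{equation}
It starts from $x^0\in\X$, $\gamma^0\ge0$, $\mu^0\ge0$ and $\sum_i\hat\sigma_i^0=\sum_ix_i^0$. For $\beta=0$ and $\hat\sigma_i^0=x_i^0$, this is Algorithm~1 of~\cite{peng}, without the tracker of the average of $\gamma$, which no other update uses. Taking $\beta>0$ adds the classical augmented Lagrangian term for the local equality in~\eqref{eq:lift}. It requires no communication.

We study \eqref{eq:alg} as an instance of the iteration
\begin{equation}\label{eq:it}
z^{k+1}=\Pi_\Z\big[z^k-\delta(T(z^k)+e^k)\big],\qquad z^0\in\Z,
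\end{equation}
whose errors have \emph{fading memory}:
\begin{equation}\label{eq:err}
\|e^k\|\le\kappa\psi^k,\qquad \psi^{k+1}=\theta\psi^k+\|z^{k+1}-z^k\|,
\end{equation}
with $\kappa\ge0$, $\theta\in[0,1)$ and $\psi^0\ge0$. This describes a contracting fast subsystem that is driven by the motion of $z$. It is the situation of a singular perturbation.

\begin{assumption}\label{as:vi}
The set $\Z$ is the polyhedron \eqref{eq:Z}, and the solution set $\Z^\star$ of $\mathrm{VI}(\Z,T)$ is nonempty. There are a matrix $E$ and a skew-symmetric matrix $S$ such that the following hold.
\begin{enumerate}
\item $T$ is Lipschitz on bounded subsets of $\Z$.
\item On each bounded subset of $\Z$ there is $\alpha>0$ with
\[
(T(z)-T(z'))^\top(z-z')\ge\alpha\|E(z-z')\|^2 .
\]
\item For some $z^\star\in\Z^\star$, we have $T(z)=T(z^\star)+S(z-z^\star)$ whenever $z\in\Z$ and $Ez=Ez^\star$.
\end{enumerate}
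\end{assumption}

Conditions 1)--3) hold for $T(z)=Sz+E^\top\phi(Ez)+t_0$ whenever $\phi$ is strongly monotone and Lipschitz. They also hold for every affine monotone map $Mz+t_0$, with $E=M+M^\top$ and $S=\frac12(M-M^\top)$. Appendix~\ref{ap:A} verifies the following.

\begin{prop}\label{pr:fit}
Under Assumption~\ref{as:game}, algorithm \eqref{eq:alg} has the form \eqref{eq:it}--\eqref{eq:err} with $z=\col(x,\gamma,\nu,\mu,\lambda)$, $\kappa=L_q$ and $\theta=\theta_W$. Assumption~\ref{as:vi} holds, and every point of $\Z^\star$ has $x=x^\star$. Moreover, $\|\hat\sigma^k-\mathbf 1\otimes\sigma(x^k)\|\le\psi^k$, with equality at $k=0$.
\end{prop}

\section{Main Results}\label{s:main}

Subsection~\ref{s:test} gives the test and the general theorem. Subsection~\ref{s:dist} applies them to algorithm \eqref{eq:alg}.

\subsection{An Exact Stability Test}\label{s:test}

Let $\K$ be the set of Karush--Kuhn--Tucker (KKT) pairs,
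\[
\K=\{(z,\eta)\mid z\in\Z,\ \eta\ge0,\ T(z)=G^\top\eta,\ \eta^\top s(z)=0\}.
\]
Define two sets of constraints:
\begin{align*}
I_0&=\{l\mid s_l(z)=0\text{ for all }(z,\eta)\in\K\},\\
I_+&=\{l\mid \eta_l>0\text{ for some }(z,\eta)\in\K\}.
\end{align*}
We will see that $I_+\subseteq I_0$. The inclusion may be strict.

\begin{definition}[Undamped mode]\label{df:mode}
An undamped mode is a vector $v\in\mathbb C^{n_z}\setminus\{0\}$ such that, for some real $\omega\ne0$,
\begin{equation}\label{eq:mode}
Ev=0,\quad G_{I_0}v=0,\quad (S-\jj\omega I)v\in\range G_{I_+}^\top ,
\end{equation}
where the range is taken over $\mathbb C$.
\end{definition}

Let $Q$ be the orthogonal projector onto $\ker G_{I_+}$, and set
\[
A=QSQ,\qquad H=\col(E,G_{I_0}).
\]
The undamped modes are exactly the eigenvectors of $A$ that lie in $\ker H$ and have a nonzero eigenvalue. Since $A$ is skew-symmetric, there is none if and only if
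\begin{equation}\label{eq:rank}
\ker\col(H,HA,\dots,HA^{n_z-1})\subseteq\ker A .
\end{equation}
This is a Hautus-type rank test~\cite{hautus}. It involves one linear system, although \eqref{eq:flow} may switch among exponentially many.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:vi}, the following statements are equivalent.
\begin{enumerate}
\item Every solution of \eqref{eq:flow} converges as $t\to\infty$.
\item There is no undamped mode, that is, \eqref{eq:rank} holds.
\item For every $R>0$ there are $C,c>0$ such that each solution of \eqref{eq:flow} with $\|z(0)\|\le R$ has a limit $z^\infty\in\Z^\star$ and
\[
\|z(t)-z^\infty\|\le Ce^{-ct}\dist(z(0),\Z^\star).
\]
\item For all $R>0$, $\kappa\ge0$ and $\theta\in[0,1)$ there are $\bar\delta,C,c>0$ with the following property. For $\delta\in(0,\bar\delta]$, each sequence satisfying \eqref{eq:it}--\eqref{eq:err} and $\|z^0\|+\psi^0\le R$ has a limit $z^\infty\in\Z^\star$, and
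\[
\|z^k-z^\infty\|+\psi^k\le Ce^{-c\delta k}\big(\dist(z^0,\Z^\star)+\psi^0\big).
\]
\item Each point of $\Z^\star$ is, for at least one $\delta>0$, a Lyapunov stable fixed point of \eqref{eq:it} with $e^k\equiv0$.
\end{enumerate}
If these statements fail, there is $z^\circ\in\Z^\star$ with nonconstant periodic orbits of \eqref{eq:flow} in each of its neighborhoods. This point is unstable for \eqref{eq:it} with $e^k\equiv0$ and every $\delta>0$.
\end{theorem}

The proof is in Appendix~\ref{ap:B}. The implication from 1) to 4) is the main one. Within Assumption~\ref{as:vi}, any proof of convergence in continuous time, however qualitative, yields a linear rate for the fixed-step algorithm with tracking errors.

\begin{remark}
The equivalence of 1) and 2) is close to the description of limit trajectories in~\cite{hl}. The difficulty lies in 3) and 4). The limit may be a degenerate boundary point of $\Z^\star$, where the active set need not settle and linearization is unavailable. We show instead that \emph{time averages} of the slacks in $I_0$, and of the multipliers outside $I_+$, are small. These quantities have a fixed sign, so they are then small in $\ell_1$, and the switching iteration becomes a perturbation of one linear system. Applying Hoffman's bound to averaged iterates is an idea from the analysis of restarted methods~\cite{ahll}, although our algorithm neither averages nor restarts. The last part of the argument is a standard output injection.
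\end{remark}

\begin{corollary}\label{co:poly}
Let $T(z)=Mz+t_0$ be monotone, let $M,t_0,G,h$ be rational, and let $\Z^\star\neq\emptyset$. Then the statements of Theorem~\ref{th:main} can be decided in polynomial time.
\end{corollary}
\begin{IEEEproof}
Minimize $z^\top(Mz+t_0)+h^\top\eta$ subject to $Mz+t_0=G^\top\eta$, $s(z)\ge0$ and $\eta\ge0$. This is a convex quadratic program whose objective equals $\eta^\top s(z)$ on the feasible set. It thus yields a rational KKT pair in polynomial time~\cite{ktk}. Equation \eqref{eq:K} below then describes $\K$ by rational linear constraints. Two linear programs per constraint determine $I_0$ and $I_+$, and Gaussian elimination checks \eqref{eq:rank}.
\end{IEEEproof}

By contrast, stability of general saturated linear iterations is undecidable~\cite{bbkt}. The next corollary shows that nonlinear constraints are covered once they are dualized.

\begin{corollary}\label{co:nl}
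Let $\X$ be a polyhedron and $F$ a strongly monotone, locally Lipschitz map. Let $g$ have convex components and a locally Lipschitz Jacobian $Dg$. Suppose that $\mathrm{VI}(\{x\in\X\mid g(x)\le0\},F)$ has a KKT point. Then all statements of Theorem~\ref{th:main} hold for
\[
T(x,\mu)=\col\big(F(x)+Dg(x)^\top\mu,\,-g(x)\big)
\]
on $\Z=\X\times\{\mu\ge0\}$.
\end{corollary}
\begin{IEEEproof}
Assumption~\ref{as:vi} holds with $Ez=x$ and $Sz=\col(Dg(x^\star)^\top\mu,-Dg(x^\star)x)$, where $x^\star$ is the solution. A mode has the form $v=\col(0,v_\mu)$. If the constraint $\mu_l\ge0$ is in $I_0$, then $v_{\mu,l}=0$. Otherwise it is not in $I_+$, and \eqref{eq:mode} gives $\jj\omega v_{\mu,l}=0$. Hence $v=0$.
\end{IEEEproof}

Thus the unaugmented method converges linearly on such problems without linear independence of the active constraints or strict complementarity. Two restrictions of Theorem~\ref{th:main} are unavoidable, as Appendix~\ref{ap:C} shows.

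\begin{prop}\label{pr:sharp}
\begin{enumerate}
\item There is an affine problem satisfying Assumption~\ref{as:vi} and \eqref{eq:rank} for which \eqref{eq:it}, with $e^k\equiv0$, has unbounded trajectories for every $\delta>0$.
\item There are a closed convex set and an affine monotone map such that all solutions of \eqref{eq:flow} converge to one point, and this point is unstable for \eqref{eq:it} with $e^k\equiv0$ and every $\delta>0$.
\end{enumerate}
\end{prop}

\subsection{Distributed Algorithm}\label{s:dist}

We say that \eqref{eq:alg} \emph{converges linearly} if, for each bounded set of initial states, there are $\bar\delta,C,c>0$ such that the following holds for all $\delta\in(0,\bar\delta]$. The state converges to an equilibrium whose strategy profile is $x^\star$, and its distance from that equilibrium at step $k$ is at most $Ce^{-c\delta k}$. The next theorem is proved in Appendix~\ref{ap:D}.

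\begin{theorem}\label{th:game}
Let Assumption~\ref{as:game} hold and let $\beta\ge0$.
\begin{enumerate}
\item If there is no undamped mode, then \eqref{eq:alg} converges linearly. Otherwise it has an equilibrium that is unstable for every $\delta>0$.
\item If $\beta>0$, there is no undamped mode.
\item If $\beta=0$ and each $x_i^\star$ is an interior point of $\X_i$, there is no undamped mode.
\end{enumerate}
\end{theorem}

So dropping the rank condition does not cost the linear rate. What can be lost for $\beta=0$ is stability, and the cause is an active local constraint. When a strategy is held at a bound, it no longer damps the oscillation between $\gamma_i$ and $\lambda_i$, and the explicit step amplifies that oscillation. The following result, proved in Appendix~\ref{ap:E}, shows that the strategies themselves can be affected.

\begin{theorem}\label{th:counter}
Let $n=m=1$, $W=\frac1N\mathbf 1\mathbf 1^\top$ and $q(\sigma)=\sigma$. For all $i$, let
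\[
\X_i=[9.5,10],\quad p_i(x_i)=\tfrac12(x_i-23)^2,
\]
and $D_i=1$, $d_i=0$, $b_i=1$. This game satisfies both Assumption~\ref{as:game} and \cite[Assumption~1]{peng}, and its only RGWE is $x^\star=10\cdot\mathbf 1$. Start \eqref{eq:alg} with $\beta=0$ from
\[
x_i^0=\hat\sigma_i^0=10,\quad\gamma_i^0=11,\quad\nu_i^0=\mu_i^0=\lambda_i^0=0 .
\]
Then there is no $\delta>0$ for which $x^k$ converges to $x^\star$.
\end{theorem}

\section{Application to Robust EV Charging}\label{s:ev}

We now evaluate the test on the charging model of~\cite{peng}. There are $n$ time slots, and vehicle $i$ has the strategy set
\[
\X_i=\Big\{x_i\ \Big|\ 0\le x_{it}\le\bar x_{it}\ \forall t,\ \sum\nolimits_tx_{it}\ge\underline u_i\Big\},
\]
with $\bar x_{it}>0$. The uncertainty is a box with $0<\rho_{it}^-<\rho_{it}^+$, described by $D_i=\col(I,-I)$ and $d_i=\col(\rho_i^+,-\rho_i^-)$.

We consider the congested regime. The energy requirements $\sum_tx_{it}\ge\underline u_i$ are slack at $x^\star$, and the grid limit curtails some vehicle $i_0$ in some slot $t_0$:
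\begin{equation}\label{eq:curt}
0<x^\star_{i_0t_0}<\bar x_{i_0t_0},\qquad F_{i_0t_0}(x^\star)<0 .
\end{equation}
Put $\mu^\star=-F_{i_0t_0}(x^\star)/\rho^+_{i_0t_0}>0$. Call slot $t$ \emph{saturated} for vehicle $i$ if $x_{it}^\star=\bar x_{it}$ and $F_{it}(x^\star)+\mu^\star\rho^+_{it}<0$. The vehicle then charges at full power and would charge more if it could.

\begin{theorem}\label{th:ev}
In this regime, let Assumption~\ref{as:game} hold and let $\beta=0$. If every vehicle has at most one saturated slot, then \eqref{eq:alg} converges linearly. If some vehicle has two or more, then \eqref{eq:alg} has an equilibrium that is unstable for every $\delta>0$.
\end{theorem}

The proof is in Appendix~\ref{ap:F}. A single vehicle that is saturated for two hours is therefore enough to destabilize the original algorithm, whatever the size of the fleet. By Theorem~\ref{th:game}, any $\beta>0$ removes the instability.

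\section{Conclusion}\label{s:con}

For the polyhedral problems of Assumption~\ref{as:vi}, convergence of the projected dynamics, stability of the explicit iteration, and semi-global linear convergence under tracking errors are the same property. One rank test decides it. The test shows when the RGWE algorithm of~\cite{peng} works and how to repair it. Our proof does not give practical values of the step-size or the rate. When the test fails, we prove instability in general, and nonconvergence only for the game of Theorem~\ref{th:counter}. Ellipsoidal uncertainty leads to curved constraint sets, and Proposition~\ref{pr:sharp} indicates that these will need further conditions.

\appendix

\subsection{Proof of Proposition~\ref{pr:fit}}\label{ap:A}

Let $\Z=\X\times\R_+^{Nm}\times\R^N\times\R_+^N\times\R^{Nn}$ and $\tilde\lambda_i=\lambda_i+\beta(D_i^\top\gamma_i-x_i)$. Define
\begin{align*}
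T_{x_i}&=F_i(x)-\tilde\lambda_i, & T_{\gamma_i}&=d_i\mu_i+D_i\tilde\lambda_i,\\
T_\nu&=-L\mu, & T_{\lambda_i}&=x_i-D_i^\top\gamma_i,
\end{align*}
and $T_{\mu_i}=b_i-d_i^\top\gamma_i+(L\mu+L\nu)_i$. Then \eqref{eq:alg} is \eqref{eq:it}, where $e^k$ has the blocks $q(\hat\sigma_i^k)-q(\sigma(x^k))$ in the $x$-coordinates and is zero elsewhere.

The tracker preserves the identity $\sum_i\hat\sigma_i^k=\sum_ix_i^k$. Hence $\tilde\sigma^k=\hat\sigma^k-\mathbf 1\otimes\sigma(x^k)$ has zero mean, and
\[
\|\tilde\sigma^{k+1}\|\le\theta_W\|\tilde\sigma^k\|+\|x^{k+1}-x^k\|.
\]
With $\psi^0=\|\tilde\sigma^0\|$, induction gives $\|\tilde\sigma^k\|\le\psi^k$. This proves \eqref{eq:err}.

At a solution of $\mathrm{VI}(\Z,T)$, the $\nu$-rows give $\mu=\bar\mu\mathbf 1$ and the $\lambda$-rows give $D_i^\top\gamma_i=x_i$. Summing the $\mu$-rows gives $0\le\bar\mu\perp b-\sum_id_i^\top\gamma_i\ge0$. Together with the remaining rows, these are the KKT conditions of the variational inequality for $\col(F,0)$ over the polyhedron defined by \eqref{eq:lift}, $x\in\X$ and $\gamma\ge0$. Hence $x=x^\star$.

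Conversely, $x^\star$ and any $\gamma\geq0$ satisfying \eqref{eq:lift} solve that variational inequality. Multipliers $\bar\mu,\lambda$ exist because its constraints are linear. Since $\range L=\mathbf 1^\perp$, we can choose $\nu$ so that every $T_{\mu_i}$ equals $(b-\sum_ld_l^\top\gamma_l)/N$. Thus $\Z^\star\neq\emptyset$.

Finally, let $Ez=\col(x,L\mu,\beta T_\lambda)$, and let $Sz$ have the blocks
\begin{equation}\label{eq:S}
\begin{gathered}
(Sz)_{x_i}=-\lambda_i,\qquad (Sz)_{\gamma_i}=d_i\mu_i+D_i\lambda_i,\\
(Sz)_\nu=-L\mu,\qquad (Sz)_{\mu_i}=-d_i^\top\gamma_i+(L\nu)_i,\\
(Sz)_{\lambda_i}=x_i-D_i^\top\gamma_i .
\end{gathered}
\end{equation}
Then $S$ is skew-symmetric, and $T(z)-Sz$ depends only on $Ez$. If $\Delta$ denotes the difference between two points, then
\[
\Delta T^\top\Delta z=\Delta F^\top\Delta x+\Delta\mu^\top L\Delta\mu+\beta\|\Delta T_\lambda\|^2 .
\]
Since $F$ is Lipschitz and strongly monotone, Assumption~\ref{as:vi} holds. \hfill$\blacksquare$

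\subsection{Proof of Theorem~\ref{th:main}}\label{ap:B}

Step 1 describes the solution set. Steps 2--5 prove that 2) implies 4). Step 6 proves the remaining implications.

\textbf{Step 1.} Adding the variational inequalities of two solutions and using Assumption~\ref{as:vi}.2) shows that $Ez$ has a constant value $w^\star$ on $\Z^\star$. Put $\bar c=T(z^\star)-Sz^\star$ and
\[
\varphi(z)=T(z)-Sz-\bar c .
\]
The map $\varphi$ vanishes on the polyhedron $\{z\in\Z\mid Ez=w^\star\}$. By Hoffman's bound and the local Lipschitz property, each bounded subset of $\Z$ has a constant $C$ with
\begin{equation}\label{eq:phi}
\|\varphi(z)\|\le C\|Ez-w^\star\| .
\end{equation}
If $Sz+\bar c=G^\top\eta$, then skew-symmetry gives $\eta^\top s(z)=\bar c^\top z+h^\top\eta$. Therefore
\begin{equation}\label{eq:K}
\K=\left\{(z,\eta)\ \middle|\
\begin{aligned}
&Sz+\bar c=G^\top\eta,\ \ Ez=w^\star,\\
&s(z)\ge0,\ \ \eta\ge0,\ \ \bar c^\top z+h^\top\eta\le0
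\end{aligned}\right\}.
\end{equation}
So $\K$ is a polyhedron, and its projection onto $z$ is $\Z^\star$. Averaging finitely many points of $\K$ gives $(z^\circ,\eta^\circ)\in\K$ with
\begin{equation}\label{eq:center}
s_{I_0^c}(z^\circ)>0,\qquad\eta^\circ_{I_+}>0 .
\end{equation}
Complementarity at this pair shows that $I_+\subseteq I_0$. Hence $\ker H\subseteq\ker G_{I_+}$, and for all $u$,
\begin{equation}\label{eq:QH}
\|(I-Q)u\|+\|HQu\|\le C\|Hu\| .
\end{equation}

\textbf{Step 2.} We bound the growth of the error over a time window. Fix $R,\kappa,\theta$, and define
\[
r^k=\Big(\dist(z^k,\Z^\star)^2+\tfrac{1-\theta}2(\psi^k)^2\Big)^{1/2}.
\]
After enlarging $R$, we may assume that all admissible initial data satisfy $\|z^0\|\le R$ and $r^0\le R$.

Consider a window of $K$ steps, relabeled to start at $k=0$, with $\|z^0\|\le7R$ and $r:=r^0\le R$. Let $\tau=\delta K\ge1$ and $\delta\le1$. From here through Step 5, constants depend only on the problem and on $R,\kappa,\theta$. In particular, they do not depend on $\delta$, $K$ or the trajectory. Let $\alpha$ and $\ell$ be the monotonicity and Lipschitz constants on the ball $\mathbb B$ of radius $12R+1$.

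Take $z^\star\in\Z^\star\cap\mathbb B$, and put $u^k=z^k-z^\star$ and $\Delta^k=z^{k+1}-z^k$. The projection inequality gives
\[
\|u^{k+1}\|^2\le\|u^k\|^2-\|\Delta^k\|^2-2\delta(T(z^k)+e^k)^\top u^{k+1}.
\]
Suppose $z^k,z^{k+1}\in\mathbb B$. Since $T(z^\star)^\top u^{k+1}\ge0$, we have $T(z^{k+1})^\top u^{k+1}\ge\alpha\|Eu^{k+1}\|^2$. So the last term is at most
\[
-2\delta\alpha\|Eu^{k+1}\|^2+2\delta(\ell\|\Delta^k\|+\kappa\psi^k)\|u^{k+1}\| .
\]
By convexity, $(\psi^{k+1})^2\le\theta(\psi^k)^2+\|\Delta^k\|^2/(1-\theta)$. Set $V^k=\|u^k\|^2+\frac{1-\theta}2(\psi^k)^2$. Young's inequality now gives constants $c_0,C_0>0$ with
\begin{multline}\label{eq:en}
V^{k+1}+c_0\big(\|\Delta^k\|^2+(\psi^k)^2+\delta\|Eu^{k+1}\|^2\big)\\
\le V^k+C_0\delta^2V^{k+1}.
\end{multline}

Assume $C_0\delta\tau\le\frac12$, so that $(1-C_0\delta^2)^K\ge\frac12$. Let $z^\star$ be the solution nearest to $z^0$. Induction on \eqref{eq:en} gives
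\begin{equation}\label{eq:stay}
V^k\le2r^2,\qquad\|z^k-z^0\|\le3r\qquad(0\le k\le K).
\end{equation}
Indeed, these bounds at step $k$ give $\|z^k\|\le10R$. They also give $\|\Delta^k\|\le\delta(\|T(z^k)\|+\kappa\psi^k)\le1$ once $\delta$ is below a fixed constant. Thus $z^{k+1}\in\mathbb B$, and \eqref{eq:en} applies.

Summing \eqref{eq:en}, and bounding the end terms by \eqref{eq:stay}, yields
\begin{equation}\label{eq:l2}
\sum_{k<K}\|\Delta^k\|^2+\sum_{k\le K}\big((\psi^k)^2+\delta\|Eu^k\|^2\big)\le Cr^2 .
\end{equation}
The solution nearest to any $z^k$ in the window also lies in $\mathbb B$. Applying \eqref{eq:en} with that solution gives
\begin{equation}\label{eq:restart}
r^{k'}\le\sqrt2\,r^k\qquad(0\le k\le k'\le K).
\end{equation}

\textbf{Step 3.} We show that time averages are close to $\K$. The projection in \eqref{eq:it} has multipliers $\eta^{k+1}\ge0$ with $(\eta^{k+1})^\top s(z^{k+1})=0$ and
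\begin{equation}\label{eq:mult}
G^\top\eta^{k+1}=Sz^{k+1}+\bar c+f^k+\Delta^k/\delta,
\end{equation}
where $f^k=\varphi(z^k)+e^k-S\Delta^k$. By \eqref{eq:phi} and \eqref{eq:l2},
\begin{equation}\label{eq:f}
\delta\sum_{k<K}\|f^k\|^2\le Cr^2 .
\end{equation}
Multiply \eqref{eq:mult} by $z^{k+1}$. Complementarity, skew-symmetry and the boundedness of $z^{k+1}$ give
\begin{equation}\label{eq:gap}
\bar c^\top z^{k+1}+h^\top\eta^{k+1}\le C\|f^k\|+\frac{\|z^k\|^2-\|z^{k+1}\|^2}{2\delta}.
\end{equation}

Let $B\subseteq\{0,\dots,K-1\}$ be an interval of duration $t=\delta|B|\ge1$. Let $\bar z_B$ and $\bar\eta_B$ be the averages of $z^{k+1}$ and $\eta^{k+1}$ over $k\in B$. They satisfy $s(\bar z_B)\ge0$ and $\bar\eta_B\ge0$. By \eqref{eq:l2}, \eqref{eq:f} and the Cauchy--Schwarz inequality, the averages of $\|f^k\|$ and $\|Eu^{k+1}\|$ are at most $Cr/\sqrt t$.

The last terms of \eqref{eq:mult} and \eqref{eq:gap} telescope. By \eqref{eq:stay}, their averages are at most $Cr/t$ in norm. Hence $(\bar z_B,\bar\eta_B)$ violates each constraint in \eqref{eq:K} by at most $Cr/\sqrt t$. Hoffman's bound gives
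\begin{equation}\label{eq:avg}
\dist\big((\bar z_B,\bar\eta_B),\K\big)\le Cr/\sqrt t .
\end{equation}

Take $B$ to be the whole window. The vectors $s_{I_0}(z)$ and $\eta_{I_+^c}$ vanish on $\K$, so their averages are at most $Cr/\sqrt\tau$ in norm. They are nonnegative at every step, so the averages of their norms obey a bound of the same order. Note that $Hu^k=\col(Eu^k,s_{I_0}(z^k))$ and $\|Hu^0\|\le Cr$. Together with \eqref{eq:l2}, this gives
\begin{equation}\label{eq:l1}
\delta\sum_{k\le K}\big(\|Hu^k\|+\psi^k\big)+\delta\sum_{k<K}\|\eta^{k+1}_{I_+^c}\|\le Cr\sqrt\tau .
\end{equation}

\textbf{Step 4.} We now use statement 2). Choose $\eta^\star$ with $(z^\star,\eta^\star)\in\K$. Then $Q(Sz^\star+\bar c)=QG^\top\eta^\star=0$, because $\eta^\star$ is supported on $I_+$. By \eqref{eq:mult}, the vector $v^k=Qu^k$ therefore satisfies
\begin{equation}\label{eq:lin}
v^{k+1}=v^k-\delta Av^k+\delta g^k,
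\end{equation}
where
\[
g^k=Q\big(G_{I_+^c}^\top\eta^{k+1}_{I_+^c}-\varphi(z^k)-e^k-S(I-Q)u^k\big).
\]
By \eqref{eq:phi}, \eqref{eq:QH} and \eqref{eq:l1},
\begin{equation}\label{eq:g}
\delta\sum_{k<K}\big(\|g^k\|+\|Hv^k\|\big)\le Cr\sqrt\tau .
\end{equation}

Let $\Lambda=A+H^\top H$ and $\mathcal V=\ker A\cap\ker H$. Since $A$ is skew-symmetric, $\ker\Lambda=\ker\Lambda^\top=\mathcal V$. Thus $\Lambda$ commutes with the orthogonal projector $P$ onto $\mathcal V^\perp$, and it is invertible on $\mathcal V^\perp$.

If $\Lambda v=\zeta v$ with $\zeta\ne0$ and $v\neq0$, then $\operatorname{Re}\zeta\,\|v\|^2=\|Hv\|^2$. If this number were zero, we would have $Hv=0$ and $Av=\zeta v$, so $v$ would be an undamped mode. Hence $-\Lambda$ is Hurwitz on $\mathcal V^\perp$.

Take $Y\succ0$ solving $\Lambda^\top Y+Y\Lambda=I$ on that subspace. For $\delta$ below a fixed constant, $I-\delta\Lambda$ contracts the norm induced by $Y$ by a factor $1-c\delta$. By \eqref{eq:lin},
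\[
Pv^{k+1}=(I-\delta\Lambda)Pv^k+\delta P(g^k+H^\top Hv^k).
\]
Summing the geometric series and using \eqref{eq:g} gives $\delta\sum_{k<K}\|Pv^k\|\le Cr+Cr\sqrt\tau$. Since $A=AP$, equation \eqref{eq:lin} then yields
\begin{equation}\label{eq:tv}
\sum_{k<K}\|v^{k+1}-v^k\|\le Cr\sqrt\tau .
\end{equation}

\textbf{Step 5.} We choose the window so that the error halves. For an integer $J\geq1$, let the window consist of $J^2$ consecutive blocks of $\lceil J/\delta\rceil$ steps each. Then $J^3\le\tau\le2J^3$. By \eqref{eq:l1} and \eqref{eq:tv}, some block $B$ satisfies
\[
\sum_{k\in B}\big(\|v^{k+1}-v^k\|+\delta\|Hu^{k+1}\|+\delta\psi^{k+1}\big)\le\frac{Cr}{\sqrt J}.
\]
This block has duration at least $J\geq 1$. So the average of $\|Hu^{k+1}\|+\psi^{k+1}$ over $B$ is at most $Cr/\sqrt J$. Choose $l\in B$ at which this quantity does not exceed its average.

Split $z^{l+1}-\bar z_B$ into its $Q$ and $I-Q$ components. The first is bounded by the variation of $v^k$ on $B$, and the second by \eqref{eq:QH}. Hence $\|z^{l+1}-\bar z_B\|\le Cr/\sqrt J$. With \eqref{eq:avg}, this gives $r^{l+1}\le Cr/\sqrt J$. Then \eqref{eq:restart} gives $r^K\le C_1r/\sqrt J$, where $C_1$ does not depend on $J$.

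Fix $J\ge4C_1^2$. Choose $\bar\delta\le1/(4C_0J^3)$ below the fixed constants used above. For $\delta\le\bar\delta$ we obtain $r^K\le r/2$.

Now apply this to consecutive windows, starting from the original initial state. By \eqref{eq:stay}, the iterates move by at most $3\cdot2^{-i}r^0$ during window $i=0,1,\dots$. Every window therefore starts in the ball of radius $7R$, as required. The sequence $z^k$ is Cauchy, its limit $z^\infty$ lies in $\Z^\star$, and
\[
\|z^k-z^\infty\|+\psi^k\le C2^{-k/K}r^0 .
\]
Since $K\le2J^3/\delta$, statement 4) follows.

\textbf{Step 6.} Assume 4), and take $e^k\equiv0$ and $\psi^0=0$. For $z^0$ near $z^\star\in\Z^\star$, the estimate in 4) gives $\|z^k-z^\star\|\le(2C+1)\|z^0-z^\star\|$. This proves 5).

To prove 3), interpolate the iterates linearly at the times $k\delta$ and let $\delta\to0$. The curves are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to a curve $z(\cdot)$ in $\Z$, and their limit points converge in $\Z^\star$. For every $w\in\Z$,
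\[
\|z^{k+1}-w\|^2\le\|z^k-w\|^2-2\delta\,T(z^k)^\top(z^{k+1}-w).
\]
Sum this inequality, pass to the limit and differentiate. We obtain $(\dot z+T(z))^\top(z-w)\le0$ for all $w\in\Z$, wherever $z(\cdot)$ is differentiable. Thus $z(\cdot)$ is the solution of \eqref{eq:flow}. The estimate in 4) passes to the limit and gives 3), which implies 1).

It remains to show that 1) and 5) both fail if there is a mode $v$. Write $(S-\jj\omega I)v=G^\top\chi$, with $\chi$ supported on $I_+$. For $\zeta\in\mathbb C$, set
\[
z[\zeta]=z^\circ+\operatorname{Re}(\zeta v),\qquad\eta[\zeta]=\eta^\circ+\operatorname{Re}(\zeta\chi).
\]
By \eqref{eq:center} and $G_{I_0}v=0$, there is $\zeta_0>0$ such that $z[\zeta]\in\Z$ and $\eta[\zeta]\ge0$ whenever $|\zeta|\le\zeta_0$. Moreover, $\eta[\zeta]^\top s(z[\zeta'])=0$ for all $\zeta,\zeta'$. Since $Ez[\zeta]=w^\star$, Assumption~\ref{as:vi}.3) gives, for $|\zeta|\le\zeta_0$,
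\[
-T(z[\zeta])+G^\top\eta[\zeta]=\operatorname{Re}(-\jj\omega\zeta v).
\]
Hence $z[\zeta e^{-\jj\omega t}]$ solves \eqref{eq:flow}. Likewise, the error-free iteration maps $z[\zeta]$ to $z[(1-\jj\delta\omega)\zeta]$, provided that $|(1-\jj\delta\omega)\zeta|\le\zeta_0$.

The vector $v$ and its conjugate are eigenvectors of the skew-symmetric matrix $A$ with distinct eigenvalues, so they are orthogonal. Therefore $\|z[\zeta]-z^\circ\|=|\zeta|\|v\|/\sqrt2$. For $0<|\zeta|\le\zeta_0$ the periodic orbits are thus nonconstant. For the iteration, every small $\zeta\ne0$ grows geometrically until its modulus exceeds $\zeta_0/\sqrt{1+\delta^2\omega^2}$. So $z^\circ$ is unstable for every $\delta>0$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:sharp}}\label{ap:C}

1) Let $\Z=[-1,1]\times\R^2$ and $T(z)=(z_1+z_2,-z_1-z_3,z_2)$. The only solution is $0$, so $I_0=\emptyset$. With $Ez=z_1$, condition \eqref{eq:mode} gives $v_1=0$, then $v_2=0$, then $v_3=0$. Thus \eqref{eq:rank} holds. However, $\xi=(z_2,z_3)$ satisfies
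\[
\|\xi^{k+1}\|\ge\sqrt{1+\delta^2}\,\|\xi^k\|-\delta .
\]
It diverges when $\|\xi^0\|>\delta/(\sqrt{1+\delta^2}-1)$.

2) Let $\Z=\{z\in\R^3\mid z_1\ge z_2^4\}$ and $T(z)=(1,z_3,-z_2)$. Along \eqref{eq:flow} we have $\frac{d}{dt}\|z\|^2\le-2z_1$. A trajectory with $z_1\equiv0$ has $z_2\equiv0$, and then $0=\dot z_2=-z_3$. By the invariance principle, every trajectory converges to $0$.

One step of the iteration maps $z$ to $z^+$, where
\[
z_2^+\big(1+4\delta\eta(z_2^+)^2\big)=z_2-\delta z_3,\qquad z_3^+=z_3+\delta z_2,
\]
and $0\le\delta\eta=\delta+z_1^+-z_1\le\delta+z_1^+$. For $\xi=(z_2,z_3)$ this gives
\[
\|\xi^+\|\ge\frac{\sqrt{1+\delta^2}}{1+4(\delta+z_1^+)(z_2^+)^2}\,\|\xi\| .
\]
The factor exceeds a constant larger than one while the iterates stay in a small neighborhood of $0$. Hence every trajectory with $\xi^0\ne0$ leaves that neighborhood. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:game}}\label{ap:D}

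If there is no mode, then Proposition~\ref{pr:fit} and Theorem~\ref{th:main} give linear convergence. Every mode has zero $x$-component, because $Ev=0$. So if there is one, the escaping trajectories of Step 6 have $x^k\equiv x^\star$. With $\hat\sigma_i^0=\sigma(x^\star)$, they have $e^k\equiv0$ and are trajectories of \eqref{eq:alg}. This proves 1).

We next write out \eqref{eq:mode} using \eqref{eq:S}. The condition $Ev=0$ gives $v_x=0$ and $v_\mu=a\mathbf 1$ for some $a\in\mathbb C$. The $\nu$-rows then give $v_\nu=0$. Let $g_i$ and $l_i$ be the $\gamma_i$- and $\lambda_i$-components of $v$. We identify a sign constraint with its variable. The remaining conditions are the following.
\begin{enumerate}
\item[(a)] $-D_i^\top g_i=\jj\omega l_i$, and $\beta D_i^\top g_i=0$.
\item[(b)] $l_i$ lies in the span of the normals of those constraints of $\X_i$ that belong to $I_+$.
\item[(c)] $g_{i,p}=0$ if $\gamma_{i,p}$ is in $I_0$, and $(d_ia+D_il_i)_p=\jj\omega g_{i,p}$ if $\gamma_{i,p}$ is not in $I_+$.
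\item[(d)] $a=0$ if $\mu_i$ is in $I_0$, and $-d_i^\top g_i=\jj\omega a$ if $\mu_i$ is not in $I_+$.
\end{enumerate}
In case 2), condition (a) gives $l_i=0$ for all $i$. In case 3), condition (b) does. In both cases $D_i^\top g_i=0$ by (a).

We claim that $a=0$. If $\mu=0$ at every solution, this follows from (d). Otherwise, take a solution with $\mu=\bar\mu\mathbf 1$ and $\bar\mu>0$, and let $\lambda$ be its last component. If $g_{i,p}\ne0$, then $\gamma_{i,p}$ is outside $I_0$ and hence outside $I_+$. Its multiplier $(d_i\bar\mu+D_i\lambda_i)_p$ therefore vanishes. It follows that
\[
\bar\mu\,d_i^\top g_i=-\lambda_i^\top D_i^\top g_i=0 .
\]
Since $\mu_i$ is not in $I_+$, condition (d) gives $a=0$.

Now (c) and $I_+\subseteq I_0$ give $g_i=0$. Thus $v=0$, which proves 2) and 3). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:counter}}\label{ap:E}

Here $P_i=(-\infty,0]$, so $\mathcal C=\X$, which has nonempty interior. The other assumptions are immediate. Since $x_i-23+\sigma<0$ on $\X$, the only RGWE is $10\cdot\mathbf 1$.

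Fix $\delta>0$. By symmetry, all players have the same state, the tracker is exact, and $\mu^k=\nu^k=0$. Put $\epsilon=10-x_i\in[0,\frac12]$, $a=\gamma_i-10\ge-10$ and $\lambda=\lambda_i$. One step reads
\begin{align*}
\epsilon^+&=\Pi_{[0,1/2]}\big[\epsilon-\delta(3+2\epsilon+\lambda)\big],\\
a^+&=\max\{-10,\,a-\delta\lambda\},\qquad\lambda^+=\lambda+\delta(a+\epsilon).
\end{align*}
Let $\xi=a+\jj\lambda$. Either $a^+=-10$ or $\xi^+=(1+\jj\delta)\xi+\jj\delta\epsilon$. Hence
\begin{equation}\label{eq:xi}
|\xi^+|\ge\min\big\{10,\ \sqrt{1+\delta^2}\,|\xi|-\delta\epsilon\big\}.
\end{equation}

The inequality $|\xi|-\epsilon\ge1$ holds initially, and we show that it is preserved. If $|\xi|\ge2$, then \eqref{eq:xi} gives $|\xi^+|\ge\frac32$, which suffices. If $|\xi|<2$, then $\epsilon^+\le\max\{0,\epsilon-\delta\}$. For $\delta\ge1$ this gives $\epsilon^+=0$, while \eqref{eq:xi} gives $|\xi^+|\ge\min\{10,|\xi|-\epsilon\}\geq1$. For $\delta<1$ it gives $\delta\epsilon+\epsilon^+\le\epsilon$, and \eqref{eq:xi} again preserves the inequality. Thus $|\xi^k|\ge1$ for all $k$.

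Suppose now that $\epsilon^k\to0$. By \eqref{eq:xi}, $|\xi^k|$ eventually grows geometrically until it reaches $10$, and it then stays at least $10$. The update of $\epsilon$ forces $\lambda^k\ge-4$ for all large $k$. Discarding finitely many steps, we may assume both properties for all $k$. Then
\begin{equation}\label{eq:side}
\lambda^k\le0\quad\Longrightarrow\quad|a^k|>9 .
\end{equation}

We claim that $\lambda^k\le0$ and $a^k<0$ for some $k$. First, $\lambda^k$ cannot stay positive from some time on. If it did, $a^k$ would decrease to a limit. A negative limit would send $\lambda^k$ to $-\infty$. A nonnegative limit would make $\lambda^k$ nondecreasing, and so force $a^k$ below zero.

If the claim were false, $\lambda^k$ could not stay nonpositive either, because \eqref{eq:side} would give $a^k>9$ and $\lambda^k$ would increase linearly. So there would be $k$ with $\lambda^k>0\ge\lambda^{k+1}$. But then $a^{k+1}\le a^k<0$. This proves the claim.

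At a time with $\lambda\le0$ and $a<0$, we have $a<-9$ by \eqref{eq:side}, and so $\lambda^+\le\lambda-8\delta$. Since $\lambda^+\ge-4$, this requires $\delta\le\frac12$. Then $a^+\le a+4\delta<0$, and the same situation holds at the next step. Hence $\lambda^k\to-\infty$, a contradiction. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:ev}}\label{ap:F}

Write $\gamma_i=\col(\gamma_i^+,\gamma_i^-)$. At any solution, $\mu=\bar\mu\mathbf 1$ and $\gamma_{it}^+-\gamma_{it}^-=x_{it}^\star$. The multipliers of $\gamma_{it}^+$ and $\gamma_{it}^-$ are $\rho^+_{it}\bar\mu+\lambda_{it}$ and $-\rho^-_{it}\bar\mu-\lambda_{it}$. If $x^\star_{it}>0$, then $\gamma_{it}^+>0$, and so $\lambda_{it}=-\rho_{it}^+\bar\mu$.

In the slot \eqref{eq:curt} we also have $\lambda_{i_0t_0}=F_{i_0t_0}(x^\star)$. Hence $\bar\mu=\mu^\star>0$. The two multipliers of each slot thus have a positive sum, which forces $\gamma_i^+=x_i^\star$ and $\gamma_i^-=0$ at every solution. A slot with $x_{it}^\star>0$ has a bound in $I_+$ if and only if it is saturated.

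Let $v$ be a mode, with the notation of Appendix~\ref{ap:D}. By (c), $g_i^-=0$, and $g_{it}^+=0$ whenever $x_{it}^\star=0$. By (a), $g_i^+=-\jj\omega l_i$. Together with (b), this shows that $l_i$ is supported on the saturated slots of vehicle $i$.

In the slot \eqref{eq:curt}, we therefore have $l_{i_0t_0}=g^+_{i_0t_0}=0$, and (c) gives $a=0$. Condition (d) then gives $(\rho_i^+)^\top l_i=0$ for every $i$. If each vehicle has at most one saturated slot, this implies $l_i=0$ for all $i$. Then $v=0$, so there is no mode.

Conversely, suppose that vehicle $i$ has two saturated slots. Choose $l_i\ne0$ supported on them with $(\rho_i^+)^\top l_i=0$. Set $\omega=1$ and $g_i^+=-\jj l_i$, and let all other components vanish. In these two slots, $\gamma_{it}^+$ is outside $I_0$, while $\gamma_{it}^-$ is in $I_+$ because its multiplier is $(\rho_{it}^+-\rho_{it}^-)\mu^\star>0$. Conditions (a)--(d) all hold, so this vector is a mode. Theorem~\ref{th:game}.1) completes the proof. \hfill$\blacksquare$

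\end{document}
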